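# The Exact Limit of Prior-Free Cooperation in Cross-Silo Federated Learning: An Ex Post Equilibrium Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract**—Repeated interaction can reduce free riding in cross-silo federated learning (FL) when clients' valuations of the model are known. We ask what survives when valuations are private and nobody knows their distribution. We assume that all clients receive the same model, that its loss is a bounded convex function of the total data, that valuations are persistent and may be zero, and that there is no outside subsidy. We study ex post equilibria, which are equilibria under every prior. When valuations are drawn independently from a distribution $F$, we prove that the expected loss is at least an explicit number $\Phi(\tau(F))$. This number does not depend on the number of clients, their patience, or the use of payments, and it is positive for valuations uniform on an interval starting at zero. If the server may abort training rounds, a single sequence of equilibria without payments attains the bound as the federation grows, for all $F$ at once. If no client would train alone and positive valuations are bounded away from zero, the threat of ending cooperation can replace aborts at every positive discount factor. Neither condition can be dropped. Finally, without payments and for a nondecreasing hazard rate, the lower bound already holds for any strategy profile that is an exact equilibrium throughout an arbitrarily small neighborhood of the prior.

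## 1 Introduction

### 1.1 Background and Motivations

In cross-silo FL, organizations pay for their own computation and share the resulting model, so each prefers that the others do the work. Zhang, Ma and Chen [1] model this conflict as a repeated game. They show that the threat of ending cooperation turns many free riders into contributors, and their simulations suggest that this remains effective in large federations.

Their equilibrium is computed from the clients' valuations, which are assumed to be reported truthfully. They leave private valuations as an open problem. The difficulty is that a client who understates its valuation is asked to do less and still receives the model.

One response is to assume that the distribution of valuations is commonly known. For organizations valuing a model that does not yet exist, this is a strong assumption. We therefore look for cooperation that does not depend on it.

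**Key Question 1:** *How accurate can the global model be when valuations are private and their distribution is unknown?*

A strategy that is good for one population may be bad for another, so it is not clear that a best strategy exists.

**Key Question 2:** *Can one strategy be optimal for every population, and can clients enforce it themselves?*

### 1.2 Contributions

Throughout, the model is common to all clients, the learning curve is bounded and convex, zero is a possible valuation, and subsidies are excluded. Performance is evaluated for independent valuations with a common distribution $F$.

- *A Limit Independent of Federation Size:* Every ex post equilibrium of every protocol has expected loss at least $\Phi(\tau(F))$ (Theorem 1). The function $\Phi$ depends only on the learning curve. The number $1/\tau(F)$ is the least mean of an exponential distribution that stochastically dominates $F$.
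- *Slight Uncertainty Is Enough:* Suppose that $F$ has a nondecreasing hazard rate and there are no payments. With $F$ known exactly, a server that may abort rounds can make the loss vanish. Requiring exact equilibrium along an arbitrarily short piece of one curve of priors restores the whole bound (Theorem 2).
- *One Optimal Strategy for All Populations:* With aborts, one sequence of equilibria attains the bound in the limit for every $F$ (Theorem 3). Aborts are unnecessary if no client would train alone and positive valuations are bounded away from zero. Both conditions are needed (Theorem 5).
- *All Attainable Outcomes:* Suppose that there are finitely many valuations and no client would train alone. One inequality then characterizes the continuous functions from full-support priors to $(0,1)$ that are limits of equilibrium losses (Theorem 4).

### 1.3 Related Work

**Incentives in FL:** Tang and Wong [2] use payments to address the public goods feature of cross-silo FL. Karimireddy, Guo and Jordan [3] give less accurate models to clients who contribute less. As in [1], we give everyone the same model.

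**Public Goods with a Known Prior:** Mailath and Postlewaite [4] show that provision fails when its cost is proportional to the population. Hellwig [5] obtains asymptotic efficiency at a fixed cost. Xi and Xie [6] do so in dominant strategies for costs growing more slowly than $\sqrt N$. Their mechanism uses a moment of the prior and covers its cost only on average. In FL the cost must be covered at every valuation profile, since a model cannot be trained on data that nobody supplied.

**Strategy-Proof Provision:** The closest results are those of Moulin [7], Serizawa [8], and Kuzmics and Steg [9]. Under their respective axioms, these single out rules based on unanimity or minimum demand. We allow lotteries, surpluses and convex costs, and determine the optimal large-population performance for every distribution. Our optimal rule is not a unanimity rule. To our knowledge, the formula, its simultaneous attainment and the characterization are new. Theorem 5 is related to Saijo's impossibility theorem [10] and to the unraveling of contributions in [11].

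**Robust Equilibria:** Hörner, Lovo and Tomala [12] characterize belief-free equilibrium payoffs for patient players. Our lower bound covers that solution concept. Sugaya and Wolitzky [13] prove an anti-folk theorem for large anonymous games with commitment types. Lopomo, Rigotti and Shannon [14] show that slight ambiguity can force ex post incentive compatibility. Theorem 2 is in that spirit, but uses only one curve of i.i.d. priors. Brooks and Du [15] study public goods under worst-case information, and exponential variables also play a central role in their approach.

**Techniques:** We use Myerson's payment formula [16] and Friedman's trigger strategy [17]. The derivative identity in Lemma 2 is a relative of Russo's formula [18]. That uncertainty about a population reduces individual influence to order $1/N$ is known from voting [19]. Our main step is to integrate the derivative identity against the learning curve.

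Section 2 presents the model and Section 3 the lower bounds. Section 4 constructs equilibria, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 System Model

### 2.1 Cost of Clients

There are $N$ clients and time slots $t=0,1,\ldots$. In slot $t$, client $i$ contributes an amount of data $x_i^t\in[0,D]$. Training on the total $X^t=\sum_i x_i^t$ gives loss $A(X^t)$. The learning curve $A$ is continuously differentiable, strictly convex and decreasing, with $A(0)=1$ and $A(\infty)=0$. We write
$$b=1-A,\qquad C=A^{-1}.$$
Thus $C(\ell)$ is the amount of data needed for loss $\ell$. It is convex and decreasing.

If the released model has loss $\ell^t$, client $i$ incurs the cost $\theta_i\ell^t+x_i^t$. Its *gain* relative to no training is $\theta_i(1-\ell^t)-x_i^t$. Slot $t$ has weight $(1-\delta)\delta^t$, where $0<\delta<1$.

The valuation $\theta_i$ is private and constant over time. It lies in a compact set $\Theta$ with $\min\Theta=0$ and $\max\Theta=\bar\theta>0$. We keep $A,D,\delta,\Theta$ fixed as $N$ grows.

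This is the cost in [1], divided by the computation cost coefficient and with constants removed, except that our loss is bounded. The loss in [1] is proportional to $X^{-1/2}$. Adding $X_0>0$ public samples and normalizing gives
$$A(X)=(1+X/X_0)^{-1/2}.\tag{1}$$
Section 4.4 discusses the unbounded curve.

### 2.2 Protocols

A *protocol* is any game that produces, in every slot, contributions and a common loss $\ell^t\in[A(X^t),1]$. It may involve messages, lotteries, a committed server, and payments measured in units of data cost. Each client must have a strategy under which it never contributes or pays.

Our lower bound in Theorem 1 covers all protocols. Our constructions use two simple ones, without payments and with publicly observed contributions.

- *The basic game.* Clients simultaneously make public reports $r_i\in\Theta$. They then play the repeated game of [1], with a public coin at the start of each slot. The loss is always $A(X^t)$.
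- *The game with aborts.* After the reports, the server sets a quota for each client and a target loss that the quotas suffice to reach. In each slot it releases a model with that loss if all quotas are met. Otherwise the loss is $1$.

### 2.3 Ex Post Equilibrium

A strategy profile assigns a strategy to each valuation of each client. At a valuation profile $\theta$, let $\ell(\theta)$ and $X(\theta)$ be the expected discounted loss and total data. We assume that outcomes depend measurably on $\theta$.

**Definition 1 (Ex Post Equilibrium).** *A strategy profile is an ex post equilibrium if, at every $\theta\in\Theta^N$, it is a Nash equilibrium and the clients' total expected discounted net payment is nonnegative.*

Such a profile is a Bayesian equilibrium under every prior. We evaluate it by
$$L(F)=\mathbb E_{\theta\sim F^N}\,\ell(\theta).$$
The distribution $F$ enters only this evaluation.

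## 3 The Limit of Cooperation

### 3.1 A Bound for All Protocols

For a distribution $F$ on $\Theta$, let $\bar F(p)=\Pr(\theta_i\ge p)$. Write $F\preceq G$ if $\bar F\le\bar G$. For $F\preceq G$, define
$$\tau(F)=\inf_{p}\frac1p\ln\frac1{\bar F(p)},\qquad \tau(F;G)=\inf_p\frac1p\ln\frac{\bar G(p)}{\bar F(p)}.$$
Both infima range over $p>0$ with $\bar F(p)>0$, and an empty infimum is $\infty$. If $F$ has a density with a nondecreasing hazard rate, then $\tau(F)$ is the limit of that rate at zero.

The learning curve enters through
$$T(\ell)=\int_0^\ell\frac{dz}{C(z)},\qquad \Phi=T^{-1}.$$
Since $C$ is convex and $C(1)=0$, we have $T(1)=\infty$. Hence $\Phi$ increases from $\Phi(0)=0$ to $\Phi(\infty)=1$, and $\Phi'=C(\Phi)$ on $(0,\infty)$.

We first bound the data by the clients' influence on the loss. Extend $\ell$ to $\mathbb R_+^N$ by rounding each coordinate down to $\Theta$, and put
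$$\mathcal R\ell(z)=\sum_{i=1}^N\int_0^{z_i}\big[\ell(s,z_{-i})-\ell(z)\big]\,ds .$$

**Lemma 1.** *In every ex post equilibrium, $\ell$ is nonincreasing in each coordinate, and $\mathcal R\ell\ge C(\ell)$ on $\mathbb R_+^N$.*

*Proof.* See Appendix A.

For exponential valuations, the expectation of $\mathcal R\ell$ is a derivative.

**Lemma 2.** *Let $\ell:\mathbb R_+^N\to[0,1]$ satisfy the conclusions of Lemma 1 for a convex function $C$. Let $a\ge0$, and let $\xi$ be a random vector in $[0,\infty]^N$. Let $e_1,\ldots,e_N$ be exponential variables of rate $\nu$, independent of each other and of $\xi$. Then*
$$Q(\nu)=\mathbb E\,\ell\big((\min\{\xi_i,a+e_i\})_{i}\big)$$
*is nondecreasing and differentiable for $\nu>0$, and*
$$Q'\ge C(Q)-Na(1-Q).\tag{2}$$

*Proof.* See Appendix B.

When $a=0$, the number of clients disappears from (2).

**Theorem 1.** *For every $N$, every protocol, every ex post equilibrium and every distribution $F$ on $\Theta$,*
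$$L(F)\ge\Phi(\tau(F)).\tag{3}$$
*More generally, whenever $F\preceq G$,*
$$T(L(F))\ge T(L(G))+\tau(F;G).\tag{4}$$

*Proof.* See Appendix B.

A client contributes only to the extent that a higher report improves the model. An accurate model needs much data, so the loss must fall quickly as the population becomes more eager. The more eager population then needs still more data, and its loss must fall faster again. The loss cannot become negative, so it cannot start too low.

The bound is positive exactly when $\liminf_{p\downarrow0}\Pr(\theta_i<p)/p>0$. For such populations, adding clients cannot make the loss vanish.

### 3.2 Slightly Uncertain Priors

Definition 1 asks for equilibrium under all priors. We now show that much less can suffice for (3). In a Bayesian equilibrium, we require every valuation of every client to play a best response.

**Theorem 2.** *Let $\Theta=[0,\bar\theta]$, and let $F$ have a density with a nondecreasing hazard rate. For $\nu\le\tau(F)$, define $F_\nu$ by $\bar F_\nu(p)=e^{\nu p}\bar F(p)$.*

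1. *With aborts, there are Bayesian equilibria under $F^N$ whose expected loss tends to zero as $N\to\infty$.*
2. *Fix $N$ and any protocol without payments. If one strategy profile is a Bayesian equilibrium under $F_\nu^N$ for infinitely many $\nu$ in a bounded set, then $L(F)\ge\Phi(\tau(F))$.*

*Proof.* See Appendix C.

Part 1 adapts the threshold rules of [5], [6] and is included for comparison. Every total variation neighborhood of $F$ contains a piece of the curve $F_\nu$. Thus, under the hypotheses of part 2, robustness to an arbitrarily small error in the prior already implies (3).

## 4 Repeated Game Analysis

We now attain the bound. In the basic game we use two conditions.

**(S)** No client would train alone: $\bar\theta\,|A'(0)|\le1$.

**(P)** Positive valuations are bounded away from zero: $\underline\theta=\inf(\Theta\setminus\{0\})>0$.

Under (S), contributing nothing is a dominant action within a slot, so it is a credible punishment under any beliefs. Condition (P) holds for every finite $\Theta$.

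### 4.1 Cooperative Participation Strategy

Fix $\varepsilon\in(0,1/2)$ and thresholds $0<p_1<\cdots<p_m\le\bar\theta$. Given reports $r$, define the *turnout vector* $u(r)$ by
$$u_j(r)=\frac1N\,\big|\{i:r_i\ge p_j\}\big|.$$
We say that there is a *quorum* if $u_1(r)\ge\varepsilon$. Let $K=[\varepsilon/2,1]\times[0,1]^{m-1}$.

**Definition 2.** *A function $H:K\to[\varepsilon,\infty)$ is admissible if it is the maximum of finitely many continuously differentiable functions $h$, each nonincreasing in every coordinate and satisfying*
$$-\sum_{j=1}^m p_ju_j\,\partial_jh(u)\ge1+\varepsilon\quad\text{on }K.\tag{5}$$

Algorithm 1 turns an admissible function into a strategy for the basic game.

> **Algorithm 1: Cooperative Participation Strategy**
>
> **Input:** $\varepsilon$, the thresholds, and an admissible $H$. Put $\lambda=\Phi\circ H$.
>
> 1. Each client reports its valuation. Without a quorum, nobody ever contributes.
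> 2. With a quorum, set
> $$x_i=\int_0^{r_i}\big[\lambda(u(s,r_{-i}))-\lambda(u(r))\big]\,ds,\qquad X=\sum_i x_i.$$
> 3. Choose $\pi\in(0,1]$ with $\pi\,b(X/\pi)=1-\lambda(u(r))$.
> 4. In each slot, the public coin calls for training with probability $\pi$. Client $i$ contributes $x_i/\pi$ if it does, and zero otherwise.
> 5. After any departure from Step 4, nobody contributes again.

**Lemma 3.** *Let $H$ be admissible. Consider either the basic game under (S) and (P) with $p_1=\underline\theta$, or the game with aborts with $p_1\le D/2$. For all sufficiently large $N$, there is an ex post equilibrium whose loss is $\Phi(H(u(\theta)))$ when there is a quorum and $1$ otherwise.*

*Proof.* See Appendix D.

These strategies are also sequentially rational when reports are believed. We do not claim the stronger property in [12], which requires optimality against every opposing valuation even after false reports.

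### 4.2 Optimal Equilibrium

For $\kappa\ge\bar\theta$, put
$$W(u)=\frac1m\sum_{j=1}^m u_j^{\kappa/p_j},\qquad H_0(u)=\varepsilon-\frac{1+\varepsilon}{\kappa}\ln W(u).\tag{6}$$
The identity $\sum_jp_ju_j\partial_jW=\kappa W$ shows that $H_0$ is admissible. For large $\kappa$, the average in (6) is governed by the threshold that best suits the reported population. No prior is needed to select it.

**Theorem 3.** *Consider either the game with aborts, or the basic game under (S) and (P). For every $\delta\in(0,1)$, there is a sequence of ex post equilibria, independent of $F$, whose losses satisfy*
$$\lim_{N\to\infty}L_N(F)=\Phi(\tau(F))\quad\text{for every distribution }F\text{ on }\Theta.$$

*Proof.* See Appendix E.

Theorems 1 and 3 answer both key questions in these settings. In the limit, even a designer who knew $F$ and could use payments would find no better ex post equilibrium.

### 4.3 All Attainable Loss Functions

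In a large federation, (4) is the only restriction on continuous loss functions.

**Theorem 4.** *Let $\Theta$ be finite and assume (S). Let $\Delta^\circ$ be the set of full-support distributions on $\Theta$, and let $L:\Delta^\circ\to(0,1)$ be continuous. The following are equivalent.*

1. *$L$ is the pointwise limit, as $N\to\infty$, of losses of ex post equilibria of some protocols.*
2. *$L$ is such a limit in the basic game.*
3. *$L$ satisfies (4) for all $F\preceq G$ in $\Delta^\circ$.*

*Proof.* See Appendix F.

### 4.4 Necessity of the Two Conditions

**Theorem 5.** *Consider the basic game with any $\delta\in(0,1)$.*

1. *If (S) fails, there is no ex post equilibrium once $N$ is sufficiently large.*
2. *If (S) holds and (P) fails, then $\ell\equiv1$ in every ex post equilibrium, for every $N$.*

*Proof.* See Appendix G.

Theorems 1, 3 and 5 therefore settle the best limiting performance of the basic game for every $A$ and $\Theta$ in our model. Appendix G also treats the unbounded curve $X^{-1/2}$ of [1]. With that curve, the basic game has no ex post equilibrium for any $N\ge2$, provided that the unconstrained solo optimum of some positive valuation is at most $D$.

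## 5 Examples and Comparisons

### 5.1 The Square-Root Learning Curve

For the curve (1), $C(\ell)=X_0(\ell^{-2}-1)$. The limit $L^*=\Phi(\tau(F))$ therefore solves
$$\operatorname{artanh}L^*-L^*=X_0\,\tau(F).$$
Let valuations be uniform on $[0,\bar\theta]$, the continuous analogue of the simulations in [1]. Then $\tau(F)=1/\bar\theta$.

At the boundary of (S), where $\bar\theta=2X_0$, we get $L^*\approx0.881$. No federation of any size can reduce its expected loss by as much as $12\%$ in an ex post equilibrium.

If valuations were public, the loss would tend to zero. Indeed, under (S), trigger strategies sustain the contributions $x_i=\min\{D,\delta\theta_i/2\}$ whenever their total $X$ has $b(X)\ge1/2$.

### 5.2 Populations with Few Low Valuations

When $\tau(F)=0$, the loss can vanish, and the shift in Lemma 2 gives information about the rate.

**Proposition 1.** *Let $A(X)=(1+X/X_0)^{-\alpha}$ with $\alpha>0$. Let $\Pr(\theta_i<p)=p^\beta$ on $\Theta=[0,1]$, with $\beta>1$. The infimum of $L(F)$ over all protocols and ex post equilibria is of order*
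$$N^{-\alpha(\beta-1)/(\alpha+\beta)}.$$

*Proof.* See Appendix H.

### 5.3 Comparison with Unanimity

Under unanimous equal sharing, one client with valuation zero stops all training. The limit in Theorem 3 is instead below $1$ whenever positive valuations have positive probability.

For an indivisible public good and a nondecreasing hazard rate, however, our method shows that unanimity is exactly optimal at every population size.

**Proposition 2.** *Consider a randomized mechanism for an indivisible public good of cost $c>0$, with i.i.d. valuations on $[0,\bar\theta]$. Suppose that at every profile, in expectation over its lotteries, it is truthful, is individually rational and runs no deficit. Then its provision probability is at most $e^{-c\tau(F)}$.*

*If also $-\ln\bar F$ is convex and $c/N$ is below the top of the support of $F$, the provision probability is at most $\bar F(c/N)^N$. Unanimous consent to equal shares attains this value.*

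*Proof.* See Appendix H.

For uniform valuations on $[0,1]$ and fixed $c$, the mechanisms of [6] provide the good with probability tending to one. Covering the cost at every profile lowers the optimal limit to $e^{-c}$.

## 6 Conclusion

For a common model and private, persistent valuations that may be zero, we determined the best loss that ex post cooperation can reach in a large federation. It is $\Phi(\tau(F))$, and under the conditions of Theorem 3 one sequence of equilibria reaches it for every population. Our attainability result is asymptotic and relies on observable contributions. The exact optimum at finite $N$ for a strictly convex learning curve remains open. So does the case in which a few groups of clients may receive different models.

## Appendix A: Proof of Lemma 1

Let $y_i(\theta)$ be client $i$'s expected discounted contribution plus net payment. Jensen's inequality gives $\ell(\theta)\ge A(X(\theta))$. Since total payments are nonnegative,
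$$\sum_iy_i(\theta)\ge X(\theta)\ge C(\ell(\theta)).\tag{7}$$

Fix $i$ and $\theta_{-i}$, and omit them from the notation. A client can follow the strategy of any other valuation, so
$$s\ell(s)+y(s)\le s\ell(r)+y(r)\qquad(s,r\in\Theta).$$
Adding this inequality to the one with $s$ and $r$ exchanged shows that $\ell$ is nonincreasing. Valuation zero can guarantee cost at most zero, so $y(0)\le0$.

For real $s\ge0$, let $v(s)=\inf_{r\in\Theta}\{s\ell(r)+y(r)\}$. This function is concave and $1$-Lipschitz, and $v(0)=y(0)$. At each $r\in\Theta$, the infimum is attained by $r$ itself, so $\ell(r)$ is a supergradient there. Concavity gives $v'(s)\le\ell(s)$ almost everywhere, where $\ell$ is extended by rounding down. Hence, for $r\in\Theta$,
$$y(r)=v(r)-r\ell(r)\le\int_0^r[\ell(s)-\ell(r)]\,ds.$$

Summing over clients and using (7) proves $\mathcal R\ell\ge C(\ell)$ on $\Theta^N$. Rounding down changes neither side, so the inequality holds on $\mathbb R_+^N$. ∎

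## Appendix B: Proofs of Lemma 2 and Theorem 1

*Lemma 2.* Write $\wedge$ for the coordinatewise minimum. For fixed $\xi$, the function $\ell_\xi(z)=\ell(\xi\wedge z)$ satisfies $\mathcal R\ell_\xi(z)=(\mathcal R\ell)(\xi\wedge z)$. By Jensen's inequality, $g=\mathbb E_\xi\ell_\xi$ therefore satisfies $\mathcal Rg\ge C(g)$. It is also nonincreasing.

Put $z_i=a+e_i$. Then $Q(\nu)=\mathbb Eg(z)$ is nondecreasing. Since $g$ is bounded, we may differentiate the exponential densities under the integral:
$$Q'(\nu)=\sum_i\mathbb E\big[(1/\nu-e_i)\,g(z)\big].$$

Split the $i$th integral in $\mathcal Rg(z)$ at $a$. The part over $[0,a]$ is at most $a(1-g(z))$. For the other part, Fubini's theorem gives
$$\mathbb E\int_0^{e_i}g(a+s,z_{-i})\,ds=\int_0^\infty e^{-\nu s}\,\mathbb Eg(a+s,z_{-i})\,ds=\frac{Q(\nu)}{\nu}.$$
That part therefore has expectation $\mathbb E[(1/\nu-e_i)g(z)]$. Summing over $i$,
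$$Q'+Na(1-Q)\ge\mathbb E\,\mathcal Rg(z)\ge\mathbb E\,C(g(z))\ge C(Q).\qquad∎$$

*Theorem 1.* Inequality (4) is trivial if $L(F)=1$. It follows from monotonicity if $\tau(F;G)=0$.

Otherwise, apply Lemma 2 with $a=0$ and $\xi\sim G^N$. For $0<\nu<\tau(F;G)$,
$$\Pr(\min\{\xi_i,e_i\}\ge p)=\bar G(p)e^{-\nu p}\ge\bar F(p).$$
Monotonicity of $\ell$ gives $Q(\nu)\le L(F)<1$. On this interval, (2) yields
$$(T\circ Q)'=Q'/C(Q)\ge1.$$
Also, $Q(\nu)\to L(G)$ as $\nu\downarrow0$. Integrating proves (4).

For (3), take $G$ to be the point mass at $\bar\theta$ and use $T\ge0$. ∎

## Appendix C: Proof of Theorem 2

*Part 1.* Let $p>0$ be a median of $F$, and fix $n,z>0$. Put $k=\lceil N/2-z\sqrt N\rceil$, and let $J$ be binomial with parameters $N-1$ and $1/2$. Call a report *high* if it is at least $p$.

If at least $k$ reports are high, the target loss is $A(n)$ and each high reporter has quota
$$x=p\,b(n)\,\frac{\Pr(J=k-1)}{\Pr(J\ge k-1)}.$$
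All other quotas are zero. With fewer than $k$ high reports, there is no training.

For valuation $s$, the gain from reporting high and complying, minus the gain from reporting low, is $(s-p)b(n)\Pr(J=k-1)$. Refusing a quota gives at most zero. Compliance gives $s\,b(n)-x$ whenever the quota applies, and this is nonnegative for $s\ge p$. Thus truthful reporting and compliance form an equilibrium.

By Stirling's formula, $x$ has order $N^{-1/2}$. Hence $x\le D$ and $kx\ge n$ for large $N$. By Chebyshev's inequality, the loss is at most $A(n)+1/(4z^2)$. Let $n$ and $z$ grow sufficiently slowly.

*Part 2.* Let $f$ be the density of $F$. For all complex $\nu$, define
$$f_\nu(s)=e^{\nu s}\big(f(s)-\nu\bar F(s)\big).$$
The hazard rate of $F$ is at least $\tau(F)$. So for real $\nu\le\tau(F)$, the function $f_\nu$ is a probability density, namely that of $F_\nu$. Moreover, $\partial_\nu f_\nu=sf_\nu-\bar F_\nu$.

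The outcome functions $\ell$ and $X$ are bounded and do not depend on $\nu$. Hence
$$\widehat L(\nu)=\int\ell(\theta)\prod_if_\nu(\theta_i)\,d\theta,\qquad \widehat X(\nu)=\int X(\theta)\prod_if_\nu(\theta_i)\,d\theta$$
are entire functions.

Suppose that the profile is an equilibrium under $F_\nu^N$. Let $\ell_i(s)$ and $x_i(s)$ be client $i$'s expected loss and contribution at valuation $s$. Its equilibrium cost is $\min_r\{s\ell_i(r)+x_i(r)\}$. This is Lipschitz and concave, with supergradient $\ell_i(s)$ at every $s$. It equals zero at $s=0$, because there are no payments. Therefore
$$x_i(s)=\int_0^s\ell_i(r)\,dr-s\ell_i(s),$$
and
$$\int x_if_\nu\,ds=\int(\bar F_\nu-sf_\nu)\,\ell_i\,ds=-\int\ell_i\,\partial_\nu f_\nu\,ds .$$
Summing over $i$ gives $\widehat X(\nu)=-\widehat L'(\nu)$.

This identity holds on a set with an accumulation point, so it holds for all $\nu$. On $[0,\tau(F)]$, Jensen's inequality gives $\widehat X\ge C(\widehat L)$, whether or not the profile is an equilibrium there. Thus $-\widehat L'\ge C(\widehat L)$ on this interval. If $L(F)=\widehat L(0)<1$, integration gives $T(L(F))\ge\tau(F)$. The case $L(F)=1$ is trivial. ∎

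## Appendix D: Proof of Lemma 3

The function $\lambda=\Phi\circ H$ is nonincreasing and Lipschitz on $K$. It satisfies $\lambda\le1-q_0$ for some $q_0>0$.

Take $N\ge2/\varepsilon$. If $r$ has a quorum, changing one report keeps the turnout in $K$. Step 2 of Algorithm 1 is thus well defined. It gives $0\le x_i\le M/N$ for a constant $M$ independent of $N$ and $r$.

*The data suffice.* Fix a profile $r$ with a quorum and put $u=u(r)$. Choose $h$ from Definition 2 with $h(u)=H(u)$. For $s\le r_i$, the vector $u'=u(s,r_{-i})$ is obtained from $u$ by subtracting $1/N$ from each coordinate $j$ with $s<p_j\le r_i$. Since $H(u')\ge h(u')\ge h(u)\ge\varepsilon$ and $\Phi'=C(\Phi)$,
$$\lambda(u')-\lambda(u)\ge\frac{C(\lambda(u))}{N}\sum_{j:\,s<p_j\le r_i}\big(-\partial_jh(u)\big)-o(1/N).$$
The error is uniform, because the finitely many derivatives involved are uniformly continuous on the relevant compact sets.

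Integrate over $s$, sum over $i$, and apply (5):
$$X\ge C(\lambda(u))\sum_jp_ju_j\big(-\partial_jh(u)\big)-o(1)\ge(1+\varepsilon)C(\lambda(u))-o(1).$$
Since $C(\lambda(u))\ge C(1-q_0)>0$, for large $N$ we have
$$X\ge C(\lambda(u))\quad\text{at every profile with a quorum.}\tag{8}$$

*Truthful reports.* Suppose that report $r$ leads to loss $g(r)$, where $g$ is nonincreasing, and to contribution $\int_0^r[g(s)-g(r)]ds$. For valuation $\theta_i$, the cost of reporting $r$ exceeds the cost of the truth by
$$\int_{\theta_i}^{r}[g(s)-g(r)]\,ds\ge0.\tag{9}$$

*The basic game.* Put $q=1-\lambda(u)$. The function $\pi\mapsto\pi b(X/\pi)$ is continuous and below $\pi$. By (8), it is at least $q$ at $\pi=1$. So Step 3 has a solution, and $\pi\ge q\ge q_0$. The required contributions are at most $M/(Nq_0)$, which is below $D$ for large $N$. Under compliance, the expected loss is exactly $\lambda(u)$ and client $i$'s expected contribution is $x_i$.

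By (S), a client's gain within a slot is nonincreasing in its own contribution. Permanent zero contribution is therefore an equilibrium for all valuations.

A departure from Step 4 raises the current gain by at most $M/(Nq_0)$. For a positive valuation, after any report that leaves a quorum, it forfeits a continuation gain of at least $\underline\theta q_0-M/N$. For large $N$,
$$(1-\delta)\frac{M}{Nq_0}\le\delta\Big(\underline\theta q_0-\frac MN\Big).$$
By the one-stage deviation principle, every positive valuation complies after any report.

Since $p_1=\underline\theta$, all positive reports of a client have the same effect on the quorum. If they fail to produce one, so does the zero report, and all reports are equivalent. If they produce one, apply (9) with $g(s)=\lambda(u(s,r_{-i}))$. The zero report may also destroy the quorum, which only makes it worse. Thus positive valuations report truthfully.

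Valuation zero obtains its largest possible gain, zero, by reporting truthfully. After a false report, we let it contribute nothing.

*The game with aborts.* Let the target loss $\ell(r)$ be $\lambda(u(r))$ with a quorum and $1$ otherwise, for all $r\in[0,\bar\theta]^N$. This function is nonincreasing. Give client $i$ the quota
$$\int_0^{r_i}[\ell(s,r_{-i})-\ell(r)]\,ds.$$

Without a quorum, the quota is zero. With a quorum, it lies between $x_i$ and $x_i+p_1$. So the quotas suffice by (8), and they are at most $D$ for large $N$.

By (9), truthful reporting is optimal for a client who complies. Its quota is at most $\theta_i(1-\ell)$, so its gain is nonnegative. Missing a quota gives at most zero in that slot, and exceeding it brings no benefit. Truthful reporting and compliance are therefore optimal. After a false report, we let a client comply exactly when doing so gives a nonnegative gain. ∎

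## Appendix E: Proof of Theorem 3

For each integer $k\ge3$, choose the following parameters. Put $\varepsilon=1/k$. Let $p_1=\underline\theta$ in the basic game, and $p_1=\min\{D/2,\bar\theta/k\}$ with aborts. Let the thresholds form a grid on $[p_1,\bar\theta]$ with gaps at most $1/k$. Put $\kappa=\max\{\bar\theta,k\ln m\}$, and let $H^{(k)}$ be the function $H_0$ in (6).

Write $u^F=(\bar F(p_j))_j$. Each turnout coordinate has mean $u_j^F$ and variance at most $1/(4N)$. By Lemma 3 and Chebyshev's inequality, there is $N_k$ such that for $N\ge N_k$ the equilibrium exists and
$$\big|L_N(F)-\Phi(H^{(k)}(u^F))\big|\le1/k\quad\text{for all }F\text{ with }\bar F(p_1)\ge2/k.\tag{10}$$
Take $N_k$ strictly increasing, and use the $k$th construction for $N_k\le N<N_{k+1}$. This choice does not involve $F$.

If $F$ is the point mass at zero, Theorem 1 gives $L_N(F)=1=\Phi(\infty)$. Otherwise, (10) applies for all large $k$. Keeping only the largest term of $W$ gives
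$$H^{(k)}(u^F)\le\frac1k+\Big(1+\frac1k\Big)\Big(\min_j\frac1{p_j}\ln\frac1{\bar F(p_j)}+\frac1k\Big).\tag{11}$$

The minimum tends to $\tau(F)$. To see this, round any $p$ down to the grid. This does not decrease $\bar F(p)$, and it changes $p$ by at most $1/k$. In the basic game, values $p<\underline\theta$ can be ignored because $\bar F(p)=\bar F(\underline\theta)$.

Hence $\limsup_N L_N(F)\le\Phi(\tau(F))$. Theorem 1 gives the reverse inequality. ∎

## Appendix F: Proof of Theorem 4

Statement 2 implies statement 1. Statement 1 implies statement 3 by Theorem 1 and the continuity of $T$ on $(0,1)$.

Assume statement 3, and put $V=T\circ L$. Letting $G$ approach the point mass at $\bar\theta$ in (4) gives $V(F)\ge\tau(F)$.

Use the positive elements of $\Theta$ as thresholds, with $\varepsilon$ and $\kappa$ as in Appendix E. For $G\in\Delta^\circ$, define
$$\Psi_G(u)=-\frac1\kappa\ln\sum_j\Big(\frac{u_j}{\bar G(p_j)}\Big)^{\kappa/p_j},\qquad \mu(F,G)=\min_j\frac1{p_j}\ln\frac{\bar G(p_j)}{\bar F(p_j)}.$$
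Then $\Psi_G$ is nonincreasing, $-\sum_jp_ju_j\partial_j\Psi_G=1$, and
$$\mu(F,G)-1/k\le\Psi_G(u^F)\le\mu(F,G).$$

Fix a continuously differentiable nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The function
$$h_G=(1+\varepsilon)\Psi_G+V(G)\,\chi(\Psi_G/\varepsilon)$$
is nonincreasing and satisfies (5). Let $G_1,G_2,\ldots$ be dense in $\Delta^\circ$. Then
$$H^{(k)}=\max\{H_0,h_{G_1},\ldots,h_{G_k}\}$$
is admissible. We claim that $H^{(k)}(u^F)\to V(F)$ for each $F\in\Delta^\circ$.

*Upper limit.* If $\Psi_G(u^F)\le0$, then $h_G(u^F)\le0$. Otherwise $\mu(F,G)>0$, so $F\preceq G$ and $\mu(F,G)=\tau(F;G)$. By (4),
$$h_G(u^F)\le(1+\varepsilon)\big(\tau(F;G)+V(G)\big)\le(1+\varepsilon)V(F).$$
Also, the estimate (11) gives $H_0(u^F)\le\tau(F)+o(1)\le V(F)+o(1)$.

*Lower limit.* Fix $n$ with $\mu(F,G_n)>0$. For large $k$, we have $\Psi_{G_n}(u^F)\ge\varepsilon$, and hence $H^{(k)}(u^F)\ge V(G_n)$. Such $G_n$ exist arbitrarily close to $F$. Continuity of $V$ proves the claim.

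Now choose $N_k$ as in (10). The resulting equilibria of the basic game satisfy $L_N(F)\to\Phi(V(F))=L(F)$. ∎

## Appendix G: Proof of Theorem 5

Write $q=1-\ell$. It is nondecreasing by Lemma 1.

*Part 1.* If (S) fails, then $v=\bar\theta b(x)-x>0$ for some $x\le D$. Valuation $\bar\theta$ can guarantee gain $v$ by always contributing $x$. So $q\ge v/\bar\theta$ at every profile containing this valuation.

Let $F$ put mass $1/N$ on $\bar\theta$ and the rest on zero. Then $\tau(F)=(\ln N)/\bar\theta$, and Theorem 1 gives
$$(1-e^{-1})\,v/\bar\theta\le1-L(F)\le1-\Phi\big((\ln N)/\bar\theta\big).$$
The right side tends to zero, which is a contradiction for large $N$.

*Part 2.* For a set $S$ of clients and $\eta\in\Theta\setminus\{0\}$, let $\theta^{S,\eta}$ give valuation $\bar\theta$ to the members of $S$ and $\eta$ to the others. Since (P) fails, we can let $\eta\downarrow0$ within $\Theta$. Put $q_S=\lim_{\eta\downarrow0}q(\theta^{S,\eta})$. We prove $q_S=0$ by induction on $|S|$.

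Suppose $|S|\le1$. Equilibrium gains are nonnegative, so $X\le\bar\theta q+N\eta$. Also $q\le b(X)$. Hence $q_S\le b(\bar\theta q_S)$. By (S) and strict concavity, $b(x)<x/\bar\theta$ for $x>0$. Thus $q_S=0$.

Suppose $|S|\ge2$. We show by induction on $t$ that $\mathbb EX^t\to0$ at $\theta^{S,\eta}$ as $\eta\downarrow0$. Assume this for all earlier slots. Fix $i\in S$ and a positive $\zeta\in\Theta$, and change client $i$'s valuation to $\zeta$.

This client can imitate $\bar\theta$ before slot $t$ and contribute nothing from slot $t$ onward. Moves within a slot are simultaneous, so it gains at least
$$(1-\delta)\delta^t\,\zeta\,\mathbb E\,b(X^t-x_i^t)-o(1),$$
where the expectation is at $\theta^{S,\eta}$. For $\eta\le\zeta$, monotonicity bounds its equilibrium gain by $\zeta\,q(\theta^{S\setminus\{i\},\zeta})$. Therefore
$$\limsup_{\eta\downarrow0}\mathbb E\,b(X^t-x_i^t)\le\frac{q(\theta^{S\setminus\{i\},\zeta})}{(1-\delta)\delta^t}.$$

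The right side tends to zero with $\zeta$, by the induction on $|S|$. On $[0,ND]$, the function $b$ is bounded below by a positive multiple of its argument. So $\mathbb E(X^t-x_i^t)\to0$. Applying this to two distinct members of $S$ gives $\mathbb EX^t\to0$.

Dominated convergence over the slots now gives $q_S=0$. Taking $S$ to be all clients yields $q(\bar\theta,\ldots,\bar\theta)=0$, and monotonicity gives $q\equiv0$. ∎

*The unbounded curve.* Let $A(X)=X^{-1/2}$, where valuation zero cares only about its own contribution. Let $s\in\Theta$ be positive, with solo optimum $h=(s/2)^{2/3}\le D$.

Clients with valuation zero contribute nothing in equilibrium. So a lone client with valuation $s$ contributes $h$ in every slot. When exactly two clients have valuation $s$ and the rest have zero, each of the two can imitate zero and incur cost $sh^{-1/2}=2h$. But their total cost is at least
$$\min_X\{2sX^{-1/2}+X\}=3\cdot2^{2/3}h>4h.$$
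Hence no ex post equilibrium exists.

## Appendix H: Proofs of Propositions 1 and 2

In both proofs we apply Lemma 2 with $\xi_i=\infty$.

*Proposition 1.* Write $L=L(F)$. For the lower bound we may assume $L\le1/2$. Put $a=C(L)/(2N)$ and $\nu=a^{\beta-1}$. Since
$$\bar F(s)\le e^{-s^\beta}\le e^{-\nu(s-a)_+},$$
we have $Q\le L$ on $(0,\nu]$. By (2), $Q'\ge C(L)-Na=C(L)/2$ there. Integrating gives
$$L\ge\nu\,C(L)/2=(C(L)/2)^\beta N^{1-\beta}.$$
For $L\le1/2$, $C(L)$ is at least a positive constant times $L^{-1/\alpha}$. This proves the lower bound.

For the upper bound, put $a=N^{-(1+\alpha)/(\alpha+\beta)}$ and use aborts. If all reports are at least $a$, set the target loss to $A(Na/2)$ and every quota to $a\,b(Na/2)$. Otherwise there is no training.

For large $N$, the quotas lie in $[a/2,D]$, so the rule is feasible. It is an ex post equilibrium by (9) and the last paragraph of Appendix D. Its loss is at most $A(Na/2)+Na^\beta$, which has the stated order. ∎

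*Proposition 2.* Let $\ell$ be the probability of no provision, and let $C(\ell)=c(1-\ell)$. The proof of Lemma 1 uses only incentive compatibility, participation of valuation zero, and $\sum_i y_i\ge C(\ell)$. It therefore applies here. Inequality (2) becomes $Q'\ge(c-Na)(1-Q)$, so
$$1-Q(\nu)\le e^{-(c-Na)\nu}.$$
This bounds the provision probability whenever $\bar F(s)\le e^{-\nu(s-a)_+}$ for all $s$. Taking $a=0$ and $\nu\uparrow\tau(F)$ proves the first claim, which is trivial if $\tau(F)=0$.

For the second claim, put $\Lambda=-\ln\bar F$ and $p=c/N$. We may assume $\Lambda(p)>0$. Let $\nu$ be a subgradient of $\Lambda$ at $p$. Since $\Lambda(0)=0$, we have $\nu\ge\Lambda(p)/p>0$. Hence $a=p-\Lambda(p)/\nu$ is nonnegative.

Convexity and $\Lambda\ge0$ give $\Lambda(s)\ge\nu(s-a)_+$. The provision probability is therefore at most
$$e^{-(c-Na)\nu}=e^{-N\Lambda(p)}=\bar F(c/N)^N.$$
Providing the good exactly when everyone accepts the share $c/N$ attains this bound. ∎
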